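\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\IC}{\mathcal{IC}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On the Lower Bound for Stationary Linear Optimization Algorithms: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

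\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the lower bound of Arjevani, Shalev-Shwartz and Shamir: a stationary linear algorithm which stores $p$ points and has a diagonal inversion matrix needs $\tilde\Omega\bigl(\frac{\sqrt[p]{\kappa}-1}{2}\ln(1/\epsilon)\bigr)$ iterations on some quadratic function of condition number $\kappa$, in every fixed dimension $d\ge2$. Convergence at rate $\rho$ confines the spectrum of the preconditioned Hessian to $[(1-\rho)^p,(1+\rho)^p]$, and the theorem follows by exhibiting two Rayleigh quotients whose ratio is $\kappa$. The argument needs no Jordan form, no optimization over step sizes and no reduction from diagonal to scalar matrices. It also covers symmetric block-diagonal inversion matrices.
\end{abstract}

\noindent\textbf{Keywords:} Smooth and Strongly Convex Optimization, Iteration Complexity, Stationary Iterative Methods, Diagonal Preconditioning

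\section{Introduction}

A basic task in mathematical optimization is to solve
\[
\min_{\bx\in\reals^d} f(\bx)
\]
for an $L$-smooth and $\mu$-strongly convex function $f$. How must the number of iterations grow with the \emph{condition number} $\kappa=L/\mu$? In the black box model, \citet{ny} showed that order $\sqrt{\kappa}\ln(1/\epsilon)$ gradient queries are needed to reach accuracy $\epsilon$; see \citet{shamir} for a recent simple proof. Bounds of this type require the dimension to grow with the number of queries, since $d+1$ gradients determine the minimizer of a quadratic function.

To obtain a bound in fixed dimension, \citet{ass}, building on the thesis of \citet{thesis}, restricted the form of the algorithm. On a quadratic function, a \emph{$p$-stationary canonical linear iterative} ($p$-SCLI) algorithm combines its last $p$ points through \emph{coefficient matrices}, and adds the linear term of the objective multiplied by an \emph{inversion matrix}. Their main result (Theorem~8 there) is that a diagonal inversion matrix forces
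\begin{equation}\label{eq:intro}
\#\,\text{Iterations}\ \ge\ \tilde\Omega\left(\frac{\sqrt[p]{\kappa}-1}{2}\ln(1/\epsilon)\right).
\end{equation}

Their proof has four stages. The recursion is lifted to $\reals^{pd}$, and its rate is found from the Jordan form and the determinant of a block companion matrix. The least root radius of a monic polynomial with a prescribed value at $1$ is determined. For scalar inversion matrices, the resulting bound is minimized over the scalar in three separate ranges. Lastly, diagonal matrices are reduced to scalar ones through explicit formulas for the eigenvalues of a $2\times2$ matrix. The extension to games by \citet{ibrahim} retains the analysis by ranges, and we know of no shorter proof of (\ref{eq:intro}). Short arguments do exist when the coefficients are restricted: \citet{oblivious} treat coefficients chosen without seeing the function, and \citet{golowich} treat coefficient matrices which are linear in the Hessian. These results do not imply (\ref{eq:intro}), in which the matrices may be arbitrary functions of the Hessian.

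Our proof runs in the opposite direction. Instead of finding the best rate for each inversion matrix and then minimizing, we fix the rate and ask what it says about the inversion matrix. The answer is the following observation.

\medskip
\emph{If a $p$-SCLI algorithm converges at rate $\rho$, then its inversion matrix, used as a preconditioner, brings the ratio of the extreme eigenvalues of the Hessian down to at most $\bigl(\frac{1+\rho}{1-\rho}\bigr)^p$.}
\medskip

\noindent It then suffices to take a Hessian which no diagonal preconditioner improves.

Such matrices are classical. The idea of using two extreme eigenvectors whose entries agree up to sign goes back to \citet{fs} (see also \citealp{gv}), and we prove what we need of it in one line. From \citet{ass} we keep the consistency identity, the use of the triangular form and the $2\times2$ hard instance, and the triangle inequalities in Lemma~\ref{lem:spec} appear in the proof of their Lemma~6. Starting a run on an eigenvector is a standard device, which they use in their study of SDCA. What is new is the arrangement of these ingredients, which removes the last two stages above and reduces each of the first two to a few lines. No result of the cited papers is used in the proof.

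Our contributions are as follows:
\begin{itemize}
\item We prove (\ref{eq:intro}) for deterministic and stochastic algorithms, with the same leading constant. The entire argument is in Sections~\ref{sec:derive} and~\ref{sec:diag}.
\item We note that the same proof covers symmetric block-diagonal inversion matrices. An extension to the block-diagonal case was suggested by \citet[Section~4]{ass}.
\item We show that the one technical assumption of the framework, simultaneous triangularizability, cannot be removed, and that it suffices to have it over the complex numbers.
\end{itemize}

\subsection{Notation}
Throughout, $0<\mu<L$ and $\kappa=L/\mu$. Vectors are bold, $\be_1,\dots,\be_d$ is the standard basis, $\norm{\cdot}$ is the Euclidean norm and $\sigma(M)$ is the spectrum of $M$. We write $\cS^d$ for the set of real symmetric $d\times d$ matrices with spectrum in $[\mu,L]$. For $A\in\cS^d$ and $\bb\in\reals^d$, the function
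\[
f_{A,\bb}(\bx)=\tfrac12\bx^\top A\bx+\bb^\top\bx
\]
has the minimizer $\bx^*=-A^{-1}\bb$.

\section{Framework}

We first illustrate the argument on a familiar algorithm, and then recall the definitions of \citet{ass}.

\subsection{Case Study - Preconditioned Gradient Descent}
Consider the update $\bx^{k+1}=\bx^k-D\nabla f_{A,\bb}(\bx^k)$ with a diagonal matrix $D$. Each step multiplies the error by $I-DA$. If this matrix has spectral radius $\rho<1$, then the eigenvalues of $DA$, which are real, lie in $[1-\rho,1+\rho]$. Hence, on a Hessian whose condition number $\kappa$ cannot be reduced by diagonal scaling, $\kappa\le\frac{1+\rho}{1-\rho}$. We never had to find the best $D$. We shall see that storing $p$ points only raises both ends of the interval to the power $p$.

\subsection{Definitions}
\begin{definition}[$p$-SCLI algorithms]\label{def:scli}
A $p$-SCLI algorithm over $\reals^d$ assigns to each $A\in\cS^d$ random real $d\times d$ \emph{coefficient matrices} $C_0(A),\dots,C_{p-1}(A)$ and an \emph{inversion matrix} $N(A)$, all with finite expectations. Given $f_{A,\bb}$ and initialization points $\bx^0,\dots,\bx^{p-1}\in\reals^d$, it generates
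\[
\bx^{k+p}=\sum_{j=0}^{p-1}C_j(A)\bx^{k+j}+N(A)\bb,\qquad k=0,1,\dots,
\]
drawing the matrices afresh, independently of the past, at each step. The matrices $\bE C_j(A)$ are required to be simultaneously triangularizable, that is, $Q^{-1}\bE C_j(A)Q$ is upper triangular for all $j$ and some invertible $Q=Q(A)$.
\end{definition}

As in \citet[Section~3.3]{ass}, we take $Q$ to be real. Complex $Q$ is covered in Appendix~\ref{app:complex}. When $A$ is fixed we abbreviate
\[
\bar C_j=\bE C_j(A),\qquad D=-\bE N(A),\qquad \cL(\lambda)=\lambda^pI-\sum_{j=0}^{p-1}\lambda^j\bar C_j .
\]
The \emph{root radius} $\rho$ is the largest modulus of a root of the monic polynomial $\det\cL(\lambda)$.

\begin{definition}[Iteration complexity and consistency]
For a given function and given initialization points, the \emph{iteration complexity} $\IC(\epsilon)$ is the least $K\ge0$ such that $\norm{\bE\bx^k-\bx^*}<\epsilon$ for all $k\ge K$. The algorithm is \emph{consistent} if $\bE\bx^k\to\bx^*$ for all $A\in\cS^d$, all $\bb$ and all initialization points.\footnote{Nothing is lost by defining consistency through expectations. If $\bE\bx^k\not\to\bx^*$ in some run, then $\IC(\epsilon)=\infty$ for all small $\epsilon$, and (\ref{eq:intro}) is trivial.}
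\end{definition}

\section{Deriving Bounds from the Root Radius}\label{sec:derive}

In this section we fix a consistent $p$-SCLI algorithm and a function $f_{A,\bb}$. We relate $\rho$ first to the iteration complexity, and then to the inversion matrix.

\subsection{Consistency}
By independence, $\bE\bx^{k+p}=\sum_j\bar C_j\bE\bx^{k+j}-D\bb$. Letting $k\to\infty$ gives $\cL(1)\bx^*=-D\bb=DA\bx^*$. This holds for every $\bb$, hence for every $\bx^*$, and so
\begin{equation}\label{eq:cons}
\cL(1)=DA .
\end{equation}
Subtracting the limit from the recursion, we see that the errors $\by^k=\bE\bx^k-\bx^*$ satisfy
\begin{equation}\label{eq:err}
\by^{k+p}=\sum_{j=0}^{p-1}\bar C_j\by^{k+j}.
\end{equation}
Conversely, every real solution of (\ref{eq:err}) is the error sequence of a run, namely the one initialized at $\bx^*+\by^0,\dots,\bx^*+\by^{p-1}$.

\subsection{A Slow Run}
A lower bound requires only one slow solution of (\ref{eq:err}), and we can write one down.

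\begin{lemma}\label{lem:slow}
We have $\rho<1$. Moreover, there are initialization points within distance $1$ of $\bx^*$, and a constant $c>0$, such that
\[
\IC(\epsilon)\ge\frac{\rho}{1-\rho}\ln(c/\epsilon)\qquad\text{for all }\epsilon>0 .
\]
\end{lemma}
\begin{proof}
We may assume $\rho>0$. Choose a root $\zeta=\rho e^{i\theta}$ of $\det\cL$ and a vector $\bw=\bg+i\bh\ne0$ with $\cL(\zeta)\bw=0$. Multiply $\bw$ by a scalar so that $\bw^\top\bw=\norm{\bg}^2-\norm{\bh}^2+2i\,\bg^\top\bh$ is real and non-negative, and $\norm{\bg}=1$. Then $\bg\perp\bh$ and $\norm{\bh}\le1$. The sequence $\zeta^k\bw$ solves (\ref{eq:err}), and therefore so does its real part $\by^k=\rho^k(\bg\cos k\theta-\bh\sin k\theta)$, for which
\begin{equation}\label{eq:cos}
\rho^k\lvert\cos k\theta\rvert\le\norm{\by^k}\le\rho^k .
\end{equation}
The sum $\lvert\cos k\theta\rvert+\lvert\cos(k+1)\theta\rvert$ is bounded away from zero: it is at least $\lvert\sin\theta\rvert$, by expanding $\sin((k+1)\theta-k\theta)$, and it equals $2$ if $\sin\theta=0$. Hence there is $c>0$ with
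\[
\max\{\norm{\by^k},\norm{\by^{k+1}}\}\ge c\rho^k\qquad\text{for all }k\ge0 .
\]
Since $\by^k\to0$, we get $\rho<1$, and then $\norm{\by^k}\le1$ by (\ref{eq:cos}). For $K=\IC(\epsilon)$ we have $c\rho^K<\epsilon$, so $\ln(c/\epsilon)<K\ln(1/\rho)\le K(1-\rho)/\rho$.
\end{proof}

\subsection{The Inversion Matrix as a Preconditioner}
The next lemma extends the case study to every $p$.

\begin{lemma}\label{lem:spec}
$\sigma(DA)\subseteq[(1-\rho)^p,(1+\rho)^p]$.
\end{lemma}
\begin{proof}
The matrix $Q^{-1}\cL(\lambda)Q$ is triangular, and its diagonal entries $\ell_1(\lambda),\dots,\ell_d(\lambda)$ are real monic polynomials of degree $p$. By (\ref{eq:cons}), the eigenvalues of $DA$ are the numbers $\ell_m(1)$. Each $\ell_m$ divides $\det\cL$, so its roots $\zeta_1,\dots,\zeta_p$ have modulus at most $\rho<1$. Thus $|\ell_m(1)|=\prod_j|1-\zeta_j|$ lies in the stated interval. Finally, $\ell_m(1)>0$, because $\ell_m$ is real, is monic and has no root in $[1,\infty)$.
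\end{proof}

\section{Lower Bounds}

We now apply the two lemmas to a single Hessian, and then discuss whether the result can be improved.

\subsection{Diagonal Inversion Matrices}\label{sec:diag}
Let $d\ge2$ and define
\[
\bu=\frac{\be_1-\be_2}{\sqrt2},\qquad\bv=\frac{\be_1+\be_2}{\sqrt2},\qquad A=\mu I+(L-\mu)\bv\bv^\top\in\cS^d,
\]
so that $A\bu=\mu\bu$ and $A\bv=L\bv$. Suppose that $D=-\bE N(A)$ is diagonal. Since the entries of $\bu$ and $\bv$ agree up to sign,
\begin{equation}\label{eq:same}
\bu^\top D\bu=\bv^\top D\bv=:\delta .
\end{equation}
The symmetric matrix $A^{1/2}DA^{1/2}$ is similar to $DA$, so all its Rayleigh quotients lie in the interval of Lemma~\ref{lem:spec}. At $\bu$ and $\bv$ these quotients are $\mu\delta$ and $L\delta$. Therefore
\begin{equation}\label{eq:two}
(1-\rho)^p\le\mu\delta,\qquad L\delta\le(1+\rho)^p .
\end{equation}
Dividing eliminates $\delta$, and we obtain
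\begin{equation}\label{eq:main}
\sqrt[p]{\kappa}\le\frac{1+\rho}{1-\rho},\qquad\text{that is,}\qquad\frac{\rho}{1-\rho}\ge\frac{\sqrt[p]{\kappa}-1}{2}.
\end{equation}
Together with Lemma~\ref{lem:slow}, this proves the theorem.

\begin{theorem}[{\citealp[Theorem~8]{ass}}]\label{thm:main}
Let $\cA$ be a consistent $p$-SCLI algorithm over $\reals^d$, $d\ge2$, whose inversion matrix is diagonal (in expectation suffices). Then there exist $A\in\cS^d$ and $c>0$ such that, for every $\bb$ and suitable initialization points within distance $1$ of $\bx^*$, the iteration complexity of $\cA$ on $f_{A,\bb}$ satisfies
\[
\IC(\epsilon)\ge\frac{\sqrt[p]{\kappa}-1}{2}\ln(c/\epsilon)\qquad\text{for all }\epsilon>0 .
\]
The root radius at $A$ is at least $\frac{\sqrt[p]{\kappa}-1}{\sqrt[p]{\kappa}+1}$.
\end{theorem}

\begin{remark}[One dimension]
For $d=1$ every matrix is diagonal, including the inversion matrix of Newton's method, so a further restriction is necessary. \citet[Section~3.2]{ass} take the inversion matrix to be a constant, say $-\delta$. Applying Lemma~\ref{lem:spec} to $A=\mu$ and to $A=L$ then gives (\ref{eq:two}), with $\rho$ the larger of the two root radii. The theorem follows for the corresponding $A$.
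\end{remark}

\begin{remark}[Absolute constants]
As in the original proof, $c$ depends on the algorithm. This dependence can be removed at the cost of a factor of $2$. Since $\cos2t=2\cos^2t-1$, one of $\lvert\cos K\theta\rvert$ and $\lvert\cos2K\theta\rvert$ is at least $1/2$. For $K=\IC(\epsilon)$, (\ref{eq:cos}) therefore gives $\rho^{2K}<2\epsilon$, so the same run satisfies
\[
\IC(\epsilon)\ge\frac{\sqrt[p]{\kappa}-1}{4}\ln\frac{1}{2\epsilon}.
\]
\end{remark}

\begin{remark}[Block-diagonal inversion matrices]
We used only that $D$ is symmetric and that $D_{12}=0$, which gives (\ref{eq:same}). Any other pair of coordinates serves equally well. Theorem~\ref{thm:main} thus holds whenever the expected inversion matrix is symmetric and vanishes in one prescribed off-diagonal position. This includes symmetric matrices which are block-diagonal with respect to a fixed partition into at least two blocks.
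\end{remark}

\subsection{Can This Lower Bound Be Improved?}
One might hope for a stronger conclusion, or for a proof which avoids the triangular form as well. Neither is possible.

\begin{description}
\item[The rate is attained.] The algorithm of \citet[Appendix~A]{ass} has $D=\delta I$ and $\cL(\lambda)=\bigl((\lambda-1)I+(\delta A)^{1/p}\bigr)^p$, where $\sqrt[p]{\delta}=2/(\sqrt[p]{\mu}+\sqrt[p]{L})$. Its roots are $1-\sqrt[p]{\delta\eta}$ for $\eta\in\sigma(A)$. They have modulus at most $\frac{\sqrt[p]{\kappa}-1}{\sqrt[p]{\kappa}+1}$ for every $A\in\cS^d$, so (\ref{eq:main}) is sharp.

\item[Triangularizability is needed.] Given $A\in\cS^d$, use the Cholesky factorization to write $A=R^\top D^{-1}R$, with $D$ positive diagonal and $R$ unit upper triangular. The matrices $X=I-R$ and $Y=I-DR^\top D^{-1}$ are strictly upper and strictly lower triangular, respectively, and $DA=(I-Y)(I-X)$. Hence the update
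\[
\bx^{k+2}=(X+Y)\bx^{k+1}-YX\bx^k-D\bb
\]
has a diagonal inversion matrix and has $\bx^*$ as a fixed point. Its errors satisfy
\[
\by^{k+2}-X\by^{k+1}=Y(\by^{k+1}-X\by^k).
\]
As $Y^d=0$, we get $\by^{k+1}=X\by^k$ for $k\ge d$. As $X^d=0$, we get $\by^k=0$ for $k\ge2d$. So $\IC(\epsilon)\le2d$ for all $\epsilon$, and Theorem~\ref{thm:main} fails if the last requirement of Definition~\ref{def:scli} is dropped.
\end{description}

\appendix
\section{Triangularization over the Complex Numbers}\label{app:complex}

Commuting real matrices may be triangularizable only over $\mathbb{C}$. We show that Theorem~\ref{thm:main} remains true when $Q$ in Definition~\ref{def:scli} is complex. The reality of $Q$ was used only in Lemma~\ref{lem:spec}, to know that the polynomials $\ell_m$ are real. For a tridiagonal Hessian this holds automatically.

Let $T$ be the adjacency matrix of the path on $d\ge2$ vertices, divided by its largest eigenvalue, and let $J=\operatorname{Diag}(1,-1,1,\dots)$. Then $JTJ=-T$, so $\sigma(T)\subseteq[-1,1]$. Choose a unit vector $\bv$ with $T\bv=\bv$, and put
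\[
\bu=J\bv,\qquad A=\frac{L+\mu}{2}I+\frac{L-\mu}{2}T\in\cS^d .
\]
Again $A\bu=\mu\bu$ and $A\bv=L\bv$, and (\ref{eq:same}) holds for every diagonal $D$.

Since $\rho<1$, the matrix $\cL(1)=DA$ is invertible, so the diagonal entries of $D$ are nonzero. Thus $DA$ is tridiagonal with nonzero superdiagonal entries, and an eigenvector for a given eigenvalue is determined by its first coordinate. Being similar to a real symmetric matrix, $DA$ therefore has $d$ distinct real eigenvalues $\ell_1(1),\dots,\ell_d(1)$.

By continuity, for real $\lambda$ near $1$ the eigenvalues $\ell_1(\lambda),\dots,\ell_d(\lambda)$ of the real matrix $\cL(\lambda)$ have distinct real parts. No two of them form a conjugate pair, so all of them are real. A polynomial which is real on an interval has real coefficients. Hence Lemma~\ref{lem:spec} holds for this $A$, and (\ref{eq:two}) and (\ref{eq:main}) follow as before. \qed

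\end{document}
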